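# Sharp Error Estimates for Dynamic String-Averaging Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

This paper concerns consistent common fixed point problems in which every value of an operator is computed with an error of at most $\delta$. For strongly quasi-nonexpansive operators we improve Zaslavski's estimates of the accuracy and the iteration count of dynamic string-averaging. Examples with four operators show that the new estimates are sharp up to absolute factors. We then modify the method, assuming that $\delta$ and a bound on the distance to a solution are known. The modified iterates are eventually constant, and no bound on the string lengths is needed. For metric projections, with $s$ evaluations per step and sufficiently accurate vector updates, the accuracy has order $\delta^{1-2^{-s}}$ instead of $\delta^{1/2}$. In dimension at least $2s+2$, this exponent is optimal among deterministic Fejér monotone steps that use $s$ evaluations and no memory.

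## 1 Preliminaries and the Main Results

Throughout, $X$ is a real Hilbert space, $B(x,r)$ is a closed ball, and $d(x,C)$ is the distance from $x$ to $C$. We consider operators $P_1,\dots,P_m:X\to X$ with $F=\bigcap_i\operatorname{Fix}(P_i)\ne\emptyset$ such that, for some $c\in[0,1]$,

$$\|z-P_ix\|^2+c\|x-P_ix\|^2\le\|z-x\|^2,\qquad x\in X,\ z\in\operatorname{Fix}(P_i).\tag{1.1}$$

Metric projections onto closed convex sets satisfy (1.1) with $c=1$. Approximate solutions are described by the sets

$$F_\epsilon(P_i)=\{x:\|x-P_ix\|\le\epsilon\},\qquad F_\epsilon=\bigcap_iF_\epsilon(P_i),\qquad \tilde F_\epsilon=\bigcap_i\big(F_\epsilon(P_i)+B(0,\epsilon)\big).$$

String-averaging was introduced in [2], and its dynamic form is studied in [3]. A *string* is a finite sequence $t=(t_1,\dots,t_{p(t)})$ in $\{1,\dots,m\}$. A *control* is a sequence $\{(\Omega_k,w_k)\}_{k\ge1}$, where $\Omega_k$ is a finite set of strings and the positive weights $w_k(t)$, $t\in\Omega_k$, sum to one. For $\Delta\in(0,1]$ and natural numbers $q,N$ we use the following conditions.

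- (C1) $w_k(t)\ge\Delta$ for all $k$ and $t\in\Omega_k$.
- (C2) $p(t)\le q$ for all $k$ and $t\in\Omega_k$.
- (C3) For every $k\ge1$, each index occurs in a string of $\Omega_k\cup\dots\cup\Omega_{k+N-1}$.

A *$\delta$-trajectory* is a sequence $\{x_k\}_{k\ge0}$, together with points $y_j^{k,t}$ for $t\in\Omega_k$ and $0\le j\le p(t)$, such that

$$y_0^{k,t}=x_{k-1},\qquad \|y_j^{k,t}-P_{t_j}y_{j-1}^{k,t}\|\le\delta,\qquad \Big\|x_k-\sum_{t\in\Omega_k}w_k(t)y_{p(t)}^{k,t}\Big\|\le\delta.\tag{1.2}$$

Its *block* number $l\ge0$ consists of $x_{lN},\dots,x_{(l+1)N}$.

Our starting point is [10, Theorem 2.1]. Its assumptions are (C1)–(C3), $c\in(0,1)$, $q\ge m$, $\Delta\le1/m$, $0<\delta\le(2qN)^{-1}$, and that $B(0,M)$ contains $x_0$ and a point of $F$. It provides a computable test which finds, among the first $n_0$ blocks, one contained in $\tilde F_{\epsilon_1}$, where

$$\epsilon_1=16(q+1)(N+2)\Big(\frac{(q+1)N(2M+4)\delta}{c\Delta}\Big)^{1/2},\qquad n_0=\Big\lceil1+\frac{M^2}{(q+1)N(2M+4)\delta}\Big\rceil .$$

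For $c,R>0$ define

$$K=\sqrt q\,\big(\sqrt N+\Delta^{-1/2}\big),\qquad \epsilon_*=K\Big(\frac{RNq\delta}{c}\Big)^{1/2}=q\big(N+\sqrt{N/\Delta}\big)\Big(\frac{R\delta}{c}\Big)^{1/2}.\tag{1.3}$$

Our test uses the observable quantities

$$E_k=\sum_{t\in\Omega_k}w_k(t)\sum_{j=1}^{p(t)}\|y_j^{k,t}-y_{j-1}^{k,t}\|^2,\qquad \Lambda_l=\Big(\sum_{k=lN+1}^{(l+1)N}E_k\Big)^{1/2}.$$

**Theorem 1.1.** *Let $c>0$ and let (C1)–(C3) hold. Suppose that $z\in F$, $\|x_0-z\|\le R$, $0\le3Nq\delta\le R$, and that $\epsilon>0$ satisfies $\epsilon\ge5\epsilon_*$. Then every $\delta$-trajectory has a block $l$ such that*

$$K\Lambda_l+N\delta\le\epsilon.\tag{1.4}$$

*The least such $l$ satisfies*

$$l\le\frac{2K^2R^2}{c\epsilon^2},\qquad \|x_k-z\|\le R+N(q+1)\delta\quad\text{for }k\le(l+1)N.$$

*Every block satisfying (1.4) is contained in $\tilde F_\epsilon$ and has diameter at most $\epsilon$.*

To compare with [10], let $M\ge1$ and $R=2M$. Then $5\epsilon_*$ is smaller than $\epsilon_1$ by a factor of at least $\sqrt q\min\{N,\sqrt{N/\Delta}\}$. For the old accuracy $\epsilon=\epsilon_1$, we obtain $l\le(n_0-1)/(8qN)$. The next theorem shows that only the absolute constants in Theorem 1.1 can be improved.

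**Theorem 1.2.** *Let $c\in(0,1]$, $q\ge4$, $N\ge1$, $\Delta\le1/4$ and $0<\epsilon\le R/10$. There are four linear nonexpansive operators on the Euclidean plane satisfying (1.1) with $F=\{0\}$, a control satisfying (C1)–(C3), and a point $x_0$ of norm $R$ with the following properties.*

*(a) The exact trajectory satisfies $x_k\notin\tilde F_\epsilon$ for all $k\le N\lfloor K^2R^2/(4000c\epsilon^2)\rfloor$.*

*(b) If $\delta$ is such that $\epsilon\le\epsilon_*/100$, then some $\delta$-trajectory never meets $\tilde F_\epsilon$.*

For the method (1.2), the order $\delta^{1/2}$ persists even for projections and exact averaging. Indeed, take two lines through the origin at a small angle $\varphi=(2\delta/R)^{1/2}$. Errors of size $\delta$ can keep the alternating projections on the circle of radius $R$, at distance $R\sin\varphi$ from one of the lines. A better exponent therefore requires a different step.

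Let $0<\delta\le R$, let $s$ be a natural number, and put

$$\kappa=(R/\delta)^{2^{-s}},\qquad \tau_s=\kappa\delta=\delta^{1-2^{-s}}R^{2^{-s}},\qquad \theta_j=2^{j-1}\kappa^{2^j-2}.\tag{1.5}$$

Fix a tolerance $\epsilon$ and a bound $\eta\ge0$ for the error of a vector update. An *$s$-step* for an operator $P$ at a point $x$ starts from $g_0=0$ and computes vectors $g_j$ such that

$$\big\|\theta_j(g_j-g_{j-1})-\big(P(x-\theta_jg_{j-1})-x\big)\big\|\le\delta,\qquad j=1,\dots,s.\tag{1.6}$$

Each $g_j$ costs one inexact evaluation of $P$. Since $\theta_1=1$, the vector $g_1$ is the computed value of $Px-x$. If $\|g_1\|\le\epsilon-\delta$, the step is *idle* and returns $x$ at once. Otherwise it is *active* and returns a point within $\eta$ of $x+g_s/8$.

In a *refined trajectory*, $y_0^{k,t}=x_{k-1}$ and $y_j^{k,t}$ is returned by an $s$-step for $P_{t_j}$ at $y_{j-1}^{k,t}$. If all steps of iteration $k$ are idle, the iteration is idle and $x_k=x_{k-1}$. Otherwise it is active, and $x_k$ is within $\eta$ of $\sum_tw_k(t)y_{p(t)}^{k,t}$.

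**Theorem 1.3.** *Suppose that one of the following holds:*

*(i) $s=1$ and the operators satisfy (1.1), possibly with $c=0$;*

*(ii) $s\ge1$ and the operators are metric projections onto closed convex sets.*

*Let (C1) hold, and let $z\in F$, $\|x_0-z\|\le R$, $0<\delta\le R$, $0\le\eta\le R$ and*

$$\epsilon\ge\max\big\{6\,\delta^{1-2^{-s}}R^{2^{-s}},\ 20(R\eta/\Delta)^{1/2}\big\}.\tag{1.7}$$

*Then along every refined trajectory $\|x_k-z\|$ is nonincreasing, and at most $50R^2/(\Delta\epsilon^2)$ iterations are active. If each index occurs in infinitely many iterations, the eventual constant value of $\{x_k\}$ belongs to $F_\epsilon$. If (C3) holds, then*

$$\operatorname{Card}\{k\ge0:x_k\notin F_\epsilon\}\le\frac{50NR^2}{\Delta\epsilon^2}.$$

With $s=1$ and $\eta=\delta$, Theorem 1.3 applies to all operators and controls of [10, Theorem 2.1]. It gives the accuracy $20(R\delta/\Delta)^{1/2}$, independent of $q$, $N$ and $c$. Its conclusion concerns the smaller set $F_\epsilon$ and holds for all but finitely many iterates.

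For projections, the accuracies for $s=1,2,3,\dots$ have orders $\delta^{1/2},\delta^{3/4},\delta^{7/8},\dots$, provided that $\eta\le\Delta\tau_s^2/(12R)$. If $R\ge4\delta$, $s=\lceil\log_2\log_2(R/\delta)\rceil$ and $\eta\le\Delta\delta^2/(3R)$, one may take $\epsilon=12\delta$. The iteration bound then has order $\delta^{-2}$. Remark 5.1 shows how to exchange the restriction on $\eta$ for storage. Section 6 shows that $\tau_s$ is an exact threshold for $s$ evaluations, and that the exponent $1/2$ cannot be improved for general operators.

Several earlier ideas are used below. The proof of Theorem 1.1 keeps the block descent argument of [10]. Summing the squared steps along strings is taken from Bargetz, Reich and Zalas [1]. Their inequality (3.14), for exact projections, has the factor $2qN/\Delta$ where we have $K^2\le2q(N+1/\Delta)$, and their perturbations are summable. Skipping nearly satisfied constraints is a standard device of relaxation methods. For projections, (1.6) is an inexact proximal point iteration [8] for a support function. The use of distant projections to approximate linear minimization appears in [9] and, with errors, in [4].

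Note also that methods of other kinds can pass below $\delta^{1/2}$ for convex feasibility. Lee [5, Theorem 2] bounds the residual of one nonexpansive operator after $n$ steps by $O(R/n+\delta\log(n+1))$. This can be applied to the Douglas–Rachford operator in a product space; see [7] for related primal-dual estimates. That approach uses every set at every iteration and keeps an auxiliary vector for each set. Theorem 1.3 allows dynamic strings, keeps no such vectors, and has constants independent of $m$. To our knowledge, it and the exact threshold $\tau_s$ are new.

## 2 Proof of Theorem 1.1

**Lemma 2.1.** *For every $l\ge0$,*

$$\|x_{(l+1)N}-z\|^2+c\Lambda_l^2\le\big(\|x_{lN}-z\|+3Nq\delta\big)^2.$$

*Proof.* For $k\ge lN$ put

$$V_k=\Big(\|x_k-z\|^2+c\sum_{lN<i\le k}E_i\Big)^{1/2}.$$

It suffices to prove that $V_k\le V_{k-1}+3q\delta$ for $k>lN$. Fix such a $k$ and $t\in\Omega_k$. Write $y_j=y_j^{k,t}$ and $A=c\sum_{lN<i<k}E_i$, and set

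$$S_j=\Big(\|y_j-z\|^2+A+c\sum_{i=1}^j\|y_i-y_{i-1}\|^2\Big)^{1/2}.$$

Then $S_0=V_{k-1}$. For $j\ge1$, the number $S_j$ is the norm in $X\times X\times\mathbb R$ of

$$\Big(y_j-z,\ \sqrt c\,(y_j-y_{j-1}),\ \Big(A+c\sum_{i=1}^{j-1}\|y_i-y_{i-1}\|^2\Big)^{1/2}\Big).$$

Replacing $y_j$ by $P_{t_j}y_{j-1}$ moves this vector by at most $\sqrt{1+c}\,\delta\le2\delta$. By (1.1), the new vector has norm at most $S_{j-1}$. Hence $S_{p(t)}\le V_{k-1}+2q\delta$.

Square this inequality and average over $t$. By convexity, the point $\bar y=\sum_tw_k(t)y_{p(t)}^{k,t}$ satisfies

$$\big(\|\bar y-z\|^2+A+cE_k\big)^{1/2}\le V_{k-1}+2q\delta.$$

Replacing $\bar y$ by $x_k$ adds at most $\delta\le q\delta$ to the left side. ∎

**Lemma 2.2.** *Let $\sigma=K\Lambda_l+N\delta$. Then block $l$ has diameter at most $\sigma$ and is contained in $\tilde F_\sigma$.*

*Proof.* By (1.2), (C2) and the Cauchy–Schwarz inequality, $\|x_k-x_{k-1}\|\le\delta+(qE_k)^{1/2}$. A second application of that inequality bounds the diameter of the block by

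$$N\delta+\sqrt{qN}\,\Lambda_l.\tag{2.1}$$

Fix an index $i$. By (C3), $i=t_j$ for some $t\in\Omega_k$ with $lN<k\le(l+1)N$. By (C1), the squared steps along this string sum to at most $\Lambda_l^2/\Delta$. Thus $y=y_{j-1}^{k,t}$ satisfies

$$\|y-P_iy\|\le\Delta^{-1/2}\Lambda_l+\delta\le\sigma,\qquad \|y-x_{k-1}\|\le\sqrt{q/\Delta}\,\Lambda_l.$$

Together with (2.1), this puts every point of the block within $\sigma$ of $y\in F_\sigma(P_i)$. ∎

Lemma 2.2 gives the last assertion of the theorem. Since $K\ge2$, $c\le1$ and $R\ge3Nq\delta$, we have $\epsilon_*\ge3N\delta$, and so $N\delta\le\epsilon/15$.

Suppose that $\|x_{lN}-z\|\le R$ and that (1.4) fails for $l$. Then $\Lambda_l>14\epsilon/(15K)$. Lemma 2.1 and (1.3) give

$$\|x_{(l+1)N}-z\|^2-\|x_{lN}-z\|^2\le9RNq\delta-c\Lambda_l^2\le\Big(\frac9{25}-\frac{196}{225}\Big)\frac{c\epsilon^2}{K^2}\le-\frac{c\epsilon^2}{2K^2}.$$

By induction, if (1.4) fails for blocks $0,\dots,l-1$, then

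$$\|x_{lN}-z\|^2\le R^2-\frac{lc\epsilon^2}{2K^2}.$$

This proves that a block satisfying (1.4) exists and gives the bound on the first one. Finally, (1.1) and (1.2) imply $\|x_k-z\|\le\|x_{k-1}-z\|+(q+1)\delta$. Applying this from the beginning of each block gives the bound on the iterates. ∎

## 3 Proof of Theorem 1.2

Identify the plane with $\mathbb C$ and take $x_0=R$. Put $(n,\omega)=(Nq,1)$ if $N\Delta\ge1$, and $(n,\omega)=(q,\Delta)$ otherwise. Then $n/\omega=q\max\{N,1/\Delta\}\ge K^2/4$. Set

$$h=\lfloor n/2\rfloor-1\ge n/5,\qquad \varphi=10\epsilon/R\le1,\qquad \psi=\varphi/h,\qquad \rho=1-c\psi^2/2.$$

Let $P_1,P_2$ be the orthogonal projections onto $\mathbb R$ and $e^{\mathrm i\varphi}\mathbb R$. Let $P_3,P_4$ be multiplication by $\rho e^{\mathrm i\psi}$ and $\rho e^{-\mathrm i\psi}$. All four operators are nonexpansive, and $F=\{0\}$. The last two satisfy (1.1) because

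$$c|1-\rho e^{\pm\mathrm i\psi}|^2\le(1-\rho)^2+c\rho\psi^2=1-\rho^2.$$

A point with argument in $[0,\varphi]$ and modulus at least $R/2$ is at distance at least $(R/2)\sin(\varphi/2)>2\epsilon$ from one of the two lines. Therefore

$$|x|\ge R/2,\quad \arg x\in[0,\varphi]\quad\Longrightarrow\quad x\notin\tilde F_\epsilon.\tag{3.1}$$

Let $W$ be the string of length $n$ consisting of $h$ copies of $3$, one $2$, $h$ copies of $4$, and $n-2h-1\ge1$ copies of $1$, in this order. Define the control as follows.

- If $N\Delta\ge1$, cut $W$ into $N$ consecutive strings of length $q$. Use them cyclically, one per iteration.
- If $N\Delta<1$, let $U$ consist of $q$ copies of $1$. When $N$ divides $k$, use $W$ and $U$ with weights $\Delta$ and $1-\Delta$. At other iterations use only $U$.

Conditions (C1)–(C3) hold in both cases. The number $\beta=\omega hc\psi^2$ satisfies

$$\omega(1-\rho^{2h})\le\beta\le\omega,\qquad \beta\le\frac{5\omega c\varphi^2}{n}\le\frac{2000c\epsilon^2}{K^2R^2}.\tag{3.2}$$

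Along the exact trajectory, each projection is applied to a point already on its line. The arguments stay in $[0,\varphi]$ and the moduli do not increase. Each block multiplies the modulus by $1-\omega(1-\rho^{2h})\ge1-\beta$. Hence $|x_k|\ge R/2$ for $k\le LN$ whenever $L$ is an integer with $L\beta\le1/2$. Assertion (a) follows from (3.1) and (3.2).

Under the assumption of (b), relations (1.3) and (3.2) give $\beta R\le Nq\delta/5$. After every evaluation, increase the modulus by $\delta$ without changing the argument. Compute the averages exactly.

If $N\Delta\ge1$, then $(1-\rho)R=\beta R/(2h)\le\delta/2$, so no modulus falls below $R$.

If $N\Delta<1$, all iterates are positive real numbers. Suppose that $x_{lN}\ge R$. The next $N-1$ iterations each add $q\delta$. Since $\beta\le\Delta\le1/4$,

$$x_{(l+1)N}\ge(1-\beta)\big(R+(N-1)q\delta\big)+(1-\Delta)q\delta\ge R-\beta R+\tfrac34Nq\delta\ge R.$$

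In both cases (3.1) applies to every iterate, which proves (b). ∎

## 4 Auxiliary Results

The vector $g_1$ has an error $\delta$, which may change $\langle g_1,z-x\rangle$ by $R\delta$. The next lemma shows that further projections reduce this loss to $\tau_s^2$.

**Lemma 4.1.** *Let $P$ be the metric projection onto a nonempty closed convex set $C$, and let $d=d(x,C)$. Suppose that (1.6) holds with $g_0=0$, $\theta_1=1$ and arbitrary positive $\theta_2,\dots,\theta_s$. Then for every $z\in C$,*

$$\langle g_s,z-x\rangle\ge d^2-\frac{\delta^2}{4}\sum_{j=1}^{s-1}\frac{\theta_{j+1}}{\theta_j^2}-\frac{\delta\|z-x\|}{\theta_s},\qquad \|g_s\|\le(d+\delta)\sum_{j=1}^s\frac1{\theta_j}.\tag{4.1}$$

*For the choice (1.5) and every $z\in C\cap B(x,R)$,*

$$\langle g_s,z-x\rangle\ge d^2-\tau_s^2,\qquad \|g_s\|\le2(d+\delta).\tag{4.2}$$

*Proof.* After a translation, $x=0$. Put

$$p_j=P(-\theta_jg_{j-1}),\qquad u_j=g_{j-1}+p_j/\theta_j,\qquad h_j=\langle u_j,p_j\rangle.$$

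Then $h_1=d^2$, and (1.6) says that $\|g_j-u_j\|\le\delta/\theta_j$. The vector $\theta_ju_j$ joins the point $-\theta_jg_{j-1}$ to its projection $p_j$. The variational inequality for projections therefore gives

$$\langle u_j,v\rangle\ge h_j\qquad\text{for all }v\in C.$$

Consequently,

$$\langle g_j,v\rangle\ge h_j-\delta\|v\|/\theta_j\qquad\text{for all }v\in C.\tag{4.3}$$

Apply (4.3) with $v=p_{j+1}$ and complete the square:

$$h_{j+1}=\langle g_j,p_{j+1}\rangle+\frac{\|p_{j+1}\|^2}{\theta_{j+1}}\ge h_j-\frac{\delta\|p_{j+1}\|}{\theta_j}+\frac{\|p_{j+1}\|^2}{\theta_{j+1}}\ge h_j-\frac{\delta^2\theta_{j+1}}{4\theta_j^2}.$$

Summing, and using (4.3) with $j=s$ and $v=z$, proves the first inequality in (4.1). Next,

$$\theta_j\|u_j\|=d(-\theta_jg_{j-1},C)\le\theta_j\|g_{j-1}\|+d.$$

Thus $\|g_j\|\le\|g_{j-1}\|+(d+\delta)/\theta_j$, which proves the second.

For the choice (1.5) we have $R=\delta\kappa^{2^s}$, and so

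$$\frac{\delta^2\theta_{j+1}}{4\theta_j^2}=2^{-j}\tau_s^2,\qquad \frac{\delta R}{\theta_s}=2^{1-s}\tau_s^2,\qquad \theta_j\ge2^{j-1}.$$

Since $\sum_{j=1}^{s-1}2^{-j}+2^{1-s}=1$, we obtain (4.2). ∎

**Lemma 4.2.** *Under the assumptions of Theorem 1.3, an active step for $P_i$ at $x\in B(z,R)$ satisfies*

$$\|x+g_s/8-z\|^2\le\|x-z\|^2-\epsilon^2/27.$$

*Proof.* Put $d=\|P_ix-x\|$. The step is active and $\epsilon\ge6\tau_s\ge6\delta$, so

$$d>\epsilon-2\delta\ge2\epsilon/3\ge4\tau_s\ge4\delta.$$

The decrease of the squared distance equals

$$G=\tfrac14\langle g_s,z-x\rangle-\tfrac1{64}\|g_s\|^2.$$

In case (i), (1.1) gives $\langle P_ix-x,z-x\rangle\ge d^2/2$. As $R\delta=\tau_1^2\le d^2/16$, we have $\langle g_1,z-x\rangle\ge7d^2/16$ and $\|g_1\|\le5d/4$. Thus $G\ge87d^2/1024$.

In case (ii), (4.2) gives $\langle g_s,z-x\rangle\ge15d^2/16$ and $\|g_s\|\le5d/2$. Thus $G\ge35d^2/256$.

In both cases $G\ge d^2/12\ge\epsilon^2/27$. ∎

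*Remark 4.3.* The points projected in (1.6) may be far from $x$. This is allowed when the error bound is uniform on $X$, as in [10], but it can be avoided. In an active step of case (ii), put $a=\|g_1\|>5\delta$ and $T=\max\{1,8R\delta/a^2\}$. Let $r$ be the first $j\le s$ with $\theta_j\ge T$, or $r=s$ if there is none. Replace $\theta_r$ by $\min\{\theta_r,T\}$ and use $g_r$ in place of $g_s$.

For $r\ge2$ the new $\theta_r$ is at least $\theta_{r-1}$, so we still have $\sum_{j\le r}1/\theta_j\le2$. By (4.1), $\|g_r\|\le5d/2$ and

$$\langle g_r,z-x\rangle\ge d^2-\tau_s^2-a^2/8\ge95d^2/128.$$

Hence $G\ge45d^2/512>d^2/12$, and Lemma 4.2 remains valid. For $2\le j\le r$ we have $\theta_j\|g_{j-1}\|\le16R\delta(a+2\delta)/a^2<5R$. Thus all evaluations take place in $B(x,5R)$.

## 5 Proof of Theorem 1.3

If $u\in B(z,R)$ and $\|u'-u\|\le\eta$, then (1.7) and $\eta\le R$ imply

$$\|u'-z\|^2\le\|u-z\|^2+3R\eta\le\|u-z\|^2+3\Delta\epsilon^2/400.\tag{5.1}$$

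By Lemma 4.2 and (5.1), an active step starting in $B(z,R)$ decreases the squared distance to $z$ by at least $(1/27-3/400)\epsilon^2\ge\epsilon^2/35$. An idle step leaves the point unchanged. Hence a string starting in $B(z,R)$ stays there, whatever its length.

Suppose that $x_{k-1}\in B(z,R)$ and that iteration $k$ is active. No string increases the distance to $z$, and some string of weight at least $\Delta$ contains an active step. By convexity,

$$\Big\|\sum_tw_k(t)y_{p(t)}^{k,t}-z\Big\|^2\le\|x_{k-1}-z\|^2-\Delta\epsilon^2/35.$$

Another application of (5.1) gives

$$\|x_k-z\|^2\le\|x_{k-1}-z\|^2-\Delta\epsilon^2/50.$$

By induction, $\|x_k-z\|$ is nonincreasing and there are at most $50R^2/(\Delta\epsilon^2)$ active iterations.

An idle step for $P_i$ at $x$ certifies that $\|P_ix-x\|\le\|g_1\|+\delta\le\epsilon$. Therefore $x_k\in F_\epsilon$ whenever $x_k$ is followed by a run of idle iterations in which every index occurs. This serves as a stopping test, and it proves the assertion about the eventual value.

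Under (C3), $x_k\notin F_\epsilon$ thus forces one of the iterations $k+1,\dots,k+N$ to be active. Each active iteration accounts for at most $N$ values of $k$, which gives the last assertion. ∎

*Remark 5.1.* In [10], a convex combination of any number of points is computed within $\delta$. Suppose that the same holds for linear combinations and that $3\delta\le R$. Then case (ii) needs no higher precision.

Store $x_0$ and the vectors $\theta_sg_s$ of the active steps, and represent every point of the trajectory by its coefficients with respect to them. Updates change only these coefficients, so $\eta=0$. Computing $\theta_jg_j$ takes one linear combination to form the query, one projection, and one further linear combination. Since projections are nonexpansive, (1.6) holds with $3\delta$. Theorem 1.3 then applies with $3\delta$ in place of $\delta$ throughout. Evaluating the final point adds $\delta$ to the accuracy.

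## 6 Optimality of the Exponents

Both proofs in this section use the resisting oracle technique of Nemirovsky and Yudin [6].

By (4.2), if $d(x,C)>\tau_s$, then $s$ inexact projections produce a direction along which the distance to every point of $C\cap B(x,R)$ initially decreases. At distance exactly $\tau_s$, no deterministic procedure can guarantee this.

**Theorem 6.1.** *Let $\dim X\ge2s+2$, $0<\delta\le R$ and $x\in X$. Consider a deterministic procedure which adaptively chooses $s$ points, receives their projections onto an unknown set with errors at most $\delta$, and returns a point $x^+$. There are a compact convex set $C$, a point $z\in C$ and admissible answers such that*

$$d(x,C)=\tau_s,\qquad \|x-z\|=R,\qquad \|x^+-z\|^2=R^2+\|x^+-x\|^2.$$

*Proof.* We may take $x=0$. For $j=1,\dots,s+1$ put $b_j=\delta\kappa^{2^{j-1}}$. These numbers are nondecreasing and satisfy

$$b_1=\tau_s,\qquad b_{s+1}=R,\qquad b_j^2/b_{j+1}=\delta.$$

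Let $\alpha_k=(b_k^{-2}-b_{k+1}^{-2})^{1/2}$ for $k\le s$ and $\alpha_{s+1}=1/R$, so that $\sum_{k\ge j}\alpha_k^2=b_j^{-2}$. For orthonormal vectors $e_1,\dots,e_{s+1}$, chosen below, define

$$p_j=b_j^2\sum_{k=j}^{s+1}\alpha_ke_k,\qquad C=\operatorname{conv}\{p_1,\dots,p_{s+1}\},\qquad z=p_{s+1}=Re_{s+1}.$$

For any such choice,

$$\langle p_i,p_l\rangle=b_i^2\qquad\text{whenever }i\le l.\tag{6.1}$$

In particular, $\langle p_1,v\rangle=\|p_1\|^2$ for all $v\in C$. Hence $d(0,C)=\|p_1\|=\tau_s$.

When the procedure makes its $j$th query $y_j$, choose a unit vector $e_j$ orthogonal to $y_1,\dots,y_j$ and $e_1,\dots,e_{j-1}$. All later vectors $e_k$ will also be orthogonal to $y_j$. The numbers

$$\langle y_j,p_i\rangle=b_i^2\sum_{i\le k<j}\alpha_k\langle y_j,e_k\rangle$$

are therefore already determined. In view of (6.1), so is the function $\mu\mapsto\|y_j-\sum_{i\le j}\mu_ip_i\|^2$. Choose a minimizer $\mu$ over the probability simplex and answer with

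$$a_j=\sum_{i\le j}\mu_ib_i^2\sum_{k=i}^j\alpha_ke_k.$$

This answer involves only vectors already chosen. After the procedure returns $x^+$, choose $e_{s+1}$ orthogonal to the $2s+1$ vectors $y_1,\dots,y_s,e_1,\dots,e_s,x^+$. Then $z\perp x^+$, which gives the required identity.

It remains to check that the answers are admissible. Fix $j$, let $\mu$ be the minimizer chosen at that query, and put $p=\sum_{i\le j}\mu_ip_i$. By minimality, $\langle y_j-p,p_i-p\rangle\le0$ for $i\le j$. For $l>j$, the vector $p_l-p_j$ is orthogonal to $y_j$ by construction and to $p$ by (6.1). Hence

$$\langle y_j-p,p_l-p\rangle=\langle y_j-p,p_j-p\rangle\le0.$$

Thus $p$ is the projection of $y_j$ onto all of $C$. Finally,

$$\|p-a_j\|=\Big(\sum_{i\le j}\mu_ib_i^2\Big)\Big\|\sum_{k>j}\alpha_ke_k\Big\|\le\frac{b_j^2}{b_{j+1}}=\delta.\qquad∎$$

Call such a procedure *Fejér monotone* if it never increases the distance to a point of $C\cap B(x,R)$. With $\eta=0$ and $\epsilon\ge6\tau_s$, the $s$-step has this property by Lemma 4.2. In the example above, every Fejér monotone procedure must return $x^+=x$. If it keeps no memory between steps, the same answers can be repeated forever. A string-averaging method built from it and applied to $C$ then stays at distance $\tau_s$ from $C$. So the term $6\tau_s$ in (1.7) is optimal in this class up to the factor $6$.

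The last result shows that case (ii) of Theorem 1.3 cannot be extended to all operators satisfying (1.1). Recall that $P$ is *firmly nonexpansive* if $P=(I+T)/2$ with $T$ nonexpansive. Such an operator satisfies (1.1) with $c=1$, and $I-P$ is nonexpansive.

**Proposition 6.2.** *Let $X$ be infinite-dimensional and $0<\delta\le R$. Consider a deterministic algorithm which makes any prescribed finite number of evaluations of two operators, with errors at most $\delta$. There are affine firmly nonexpansive operators $P_1,P_2$ with a common fixed point of norm $R$, and admissible answers, for which the output lies outside $\tilde F_\epsilon$ for every $\epsilon<\sqrt{R\delta}/6$.*

*Proof.* Write $X=Y\oplus\mathbb R$ and $\mu=\delta/R$. For a unit vector $v\in Y$ define

$$T(y,\sigma)=\big((1-\mu)y+\delta v,\ \sqrt\mu\,(R-\langle v,y\rangle)\big),\qquad P_1=(I+T)/2,\qquad P_2(y,\sigma)=(y,0).$$

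The map $T$ is nonexpansive because $(1-\mu)^2+\mu\le1$. Both $P_1$ and $P_2$ fix $(Rv,0)$.

Put $T_0(y,\sigma)=((1-\mu)y,\sqrt{R\delta})$. Run the algorithm with answers given by $(I+T_0)/2$ and $P_2$, which do not depend on $v$. Then choose $v$ orthogonal to the $Y$-components of all queries and of the output. At these points $T-T_0=(\delta v,0)$, so the answers are admissible.

At the output $(y,\sigma)$, the residual of $P_2$ is $|\sigma|$ and the residual of $P_1$ is at least $|\sigma-\sqrt{R\delta}|/2$. One of them is at least $\sqrt{R\delta}/3$. Since $I-P_i$ is nonexpansive, both residuals are at most $2\epsilon$ on $\tilde F_\epsilon$. The assertion follows. ∎
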